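# The Jensen–Shannon Divergence Determines the Sample Complexity of Central Families of Pure Quantum States up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract**—A converse is established for the Holevo–Fano method of bounding the number of copies needed to identify a quantum state. It holds for every *central family*, that is, every family of $M$ distinct pure states indexed by a finite group whose overlaps are given by a class function. Let $F$ be the largest ratio of $\ln|S|$ to the one-copy Jensen–Shannon divergence of a subfamily $S$. At least $2F/5$ copies are necessary for error probability $1/10$, and $O(F\ln(2F)(\ln\ln 16M)^2)$ copies are shown to be sufficient. The known pairwise bounds give $\ln M$ in place of $(\ln\ln 16M)^2$. A gap of order $\ln F$ and a gap of order $\ln\ln M$ each occur. The same bounds hold for the total variation mixing time of every irreducible aperiodic random walk on a finite abelian group.

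**Index Terms**—Jensen–Shannon divergence, Holevo information, sample complexity, equivocation, probability of error bounds, mixing time.

## I. Introduction

The generalized Jensen–Shannon divergence was introduced by Lin [19] to measure the overall difference among several distributions, and was shown to bound the Bayes probability of error from both sides. Those bounds concern a single observation. With $n$ observations they involve the divergence of the $n$-fold products, which is rarely easier to evaluate than the error itself. One would like the divergence of *one* observation to tell how many observations are needed. For two classical distributions it does [21].

For quantum states the same divergence is the Holevo information [6], [18]. Together with Fano's inequality, it gives a standard lower bound on the number of copies needed to identify a state. A converse faces an obstacle with no classical counterpart. A family of random pure states can have large Holevo information although every measurement on one copy yields only a bounded number of bits. One therefore cannot argue by measuring a copy and updating the posterior. The general bounds of [9], [17], [20] use the overlaps of pairs instead, and they leave a gap of $\ln M$ for $M$ states.

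In this paper we prove a converse for pure states indexed by a finite group, when the overlap of the states $g$ and $h$ depends only on the conjugacy class of $g^{-1}h$. For these *central families*, the best Holevo–Fano bound $F$ is correct within a factor $O(\ln(2F)(\ln\ln 16M)^2)$. The constant is independent of the group and of the dimension. Central families include all pure-state orbits of finite abelian groups, such as polynomial phase states [4] and the states of the quantum decoding problem for any linear code [8]. They also include the Choi states of any representation of any finite group, which arise in oracle identification [10].

Exact $n$-copy formulas are available for symmetric problems of this kind [10], [13]. They reduce identification to the mixing of a Markov chain on irreducible representations [5], but do not say when that chain mixes. Our theorem gives a one-step characterization of this mixing time, up to the factor above.

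The main step is an inverse theorem: slow mixing forces the existence of a prior with large entropy and small divergence. Over $\mathbb F_2^m$, the polynomial Freiman–Ruzsa theorem [16] extracts structure from slow entropy growth. We use no theorem of that kind, and the prior we find need not be related to a subgroup. Our tools are the monotonicity of the relative operator entropy [2], [14] and iterated hypercontractivity [11]. Two earlier ideas guided the argument: many large eigenvalues of a Markov chain indicate a small set that retains the chain [3], and uniform mixing of a classical chain controls matrix-valued entropy [15].

We do not settle the question for arbitrary families of pure or mixed states.

## II. The Divergence of a Central Family

Natural logarithms are used unless a base is shown. We write $H$ for both the Shannon and the von Neumann entropy, $I(p,q)$ for the Kullback divergence, and $V(p,q)=\sum|p-q|$ for the variational distance. Strong subadditivity, the Gibbs variational principle, and the Golden–Thompson inequality can be found in [7].

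Let $G$ be a finite group of order $M\ge2$ with identity $e$. Unit vectors $(\psi_g)_{g\in G}$ form a *central family* if

$$\langle\psi_g,\psi_h\rangle=\gamma(g^{-1}h) \tag{2.1}$$

for a function $\gamma$ that is constant on conjugacy classes. We assume the states are distinct, so that $\gamma_*=\max_{g\ne e}|\gamma(g)|<1$. By (2.1), the span of the vectors carries a unitary representation $U$ with $\psi_g=U_g\psi_e$.

For a prior $\pi$ on $G$, the Jensen–Shannon divergence is the entropy of the mixture minus the mean entropy. Since the states are pure, it equals

$$JS_\pi=H\Big(\sum_g\pi_g\,\psi_g\psi_g^*\Big).$$

We write $JS(S)$ when $\pi$ is uniform on $S\subseteq G$. This is the entropy of the matrix $\big(\gamma(g^{-1}h)/|S|\big)_{g,h\in S}$. Define

$$F=\max_{S\subseteq G,\ |S|\ge2}\frac{\ln|S|}{JS(S)}\ \ge1. \tag{2.2}$$

The *sample complexity* $n^*$ is the least $n$ for which some measurement on $\psi_g^{\otimes n}$ identifies a uniformly distributed $g$ with error probability at most $1/10$.

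We need some standard facts about characters. Let $\hat G$ be the set of irreducible representations, with characters $\chi_\alpha$ and trivial representation $\mathbf 1$. Put $\varphi_\alpha=\chi_\alpha/\chi_\alpha(e)$, and let $\sigma(\alpha)=\chi_\alpha(e)^2/M$ be the Plancherel distribution. A positive definite class function with value $1$ at $e$ is a unique convex combination of the $\varphi_\alpha$. Hence the expansions

$$\gamma\,\varphi_\alpha=\sum_\beta K(\alpha,\beta)\varphi_\beta,\qquad \gamma^n=\sum_\alpha\mu_n(\alpha)\varphi_\alpha \tag{2.3}$$

define a Markov kernel $K$ on $\hat G$ and its $n$-step distributions $\mu_n=K^n(\mathbf 1,\cdot)$.

To a function $u$ on $\hat G$ we associate the $G\times G$ matrix

$$[u](g,h)=\sum_\alpha u(\alpha)\,\sigma(\alpha)\,\overline{\varphi_\alpha(g^{-1}h)}.$$

It acts as the scalar $u(\alpha)$ on an isotypic subspace of dimension $\chi_\alpha(e)^2$. Thus $u\mapsto[u]$ respects products and functional calculus, and every diagonal entry of $[u]$ is $\sum_\alpha\sigma(\alpha)u(\alpha)$. Orthogonality of characters gives $u(\alpha)=\sum_x[u](e,x)\varphi_\alpha(x)$. Together with (2.3), this yields

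$$[u](g,h)\,\gamma(g^{-1}h)=[Ku](g,h). \tag{2.4}$$

Taking $g=h$ shows that $\sigma$ is stationary for $K$.

The Gram matrix of the vectors $\psi_g^{\otimes n}$ is the complex conjugate of $[\mu_n/\sigma]$. Let $JS^{(n)}$ denote the divergence of $n$ copies. The *equivocation* is then

$$E_n=\ln M-JS^{(n)}(G)=I(\mu_n,\sigma), \tag{2.5}$$

and it is nonincreasing in $n$. The *mixing time* is $\tau=\min\{n:V(\mu_n,\sigma)\le1/10\}$.

The following theorem collects what the standard arguments give.

*Theorem 1:* For every central family,

$$\tfrac25F\le n^*\le\tau,\qquad \frac1{1-\gamma_*}\le2F\ln(4F). \tag{2.6}$$

*Proof:* Averaging a measurement over $G$ makes its error probability the same for every $g$. For any $S$ with $|S|\ge2$, subadditivity, Holevo's bound [18], and Fano's inequality then give

$$n^*JS(S)\ge0.9\ln|S|-H(0.1,0.9)\ge\tfrac25\ln|S|.$$

The square-root measurement identifies $g$ with probability equal to the square of the $(g,g)$ entry of the square root of the Gram matrix. This probability is

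$$\Big(\sum_\alpha\sqrt{\mu_n(\alpha)\sigma(\alpha)}\Big)^2\ge\Big(1-\tfrac12V(\mu_n,\sigma)\Big)^2, \tag{2.7}$$

so $n^*\le\tau$.

Finally, put $y=(1-\gamma_*)/2$. A closest pair of states has divergence $H(y,1-y)\ge(\ln2)/F$. Lin's inequality $H(y,1-y)\le2\ln2\sqrt{y(1-y)}$ [19, Theorem 8] gives $y\ge1/(4F^2)$. Hence $(\ln 2)/F\le y\,(1+\ln(1/y))\le 2y\ln(4F)$, which proves the last inequality. $\square$

The pairwise bounds [9], [17], [20] give $n^*=O(\ln M/(1-\gamma_*))$, and so $n^*=O(F\ln(2F)\ln M)$. The factor $\ln M$ persists if one uses the sum $\sum_{g\ne e}|\gamma(g)|^{2n}$, as in the upper bound lemma of [12]. For example, if $\gamma(g)=1/2$ for all $g\neq e$, that sum becomes small only when $n$ is of order $\ln M$. Yet $\mu_n=2^{-n}\delta_{\mathbf 1}+(1-2^{-n})\sigma$, and so $\tau\le5$.

We shall also use product families. For a prior $\pi$ on $G\times G'$ with first marginal $\pi'$, the states $\psi_g\otimes\psi'_{g'}$ satisfy

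$$JS_\pi\ge JS_{\pi'}+\sum_g\pi'_g\,JS_{\pi(\cdot|g)}. \tag{2.8}$$

Indeed, the first system can be prepared from $g$. By strong subadditivity, conditioning the second system on the first leaves at least as much entropy as conditioning it on $g$.

## III. Priors with Large Entropy and Small Divergence

Throughout this section $w$ is a strictly positive function on $\hat G$ such that

$$\ln w(\alpha)-(K\ln w)(\alpha)\le\kappa\qquad\text{for all }\alpha\in\hat G. \tag{3.1}$$

We will construct from $w$ a prior whose divergence is controlled by $\kappa$. The construction reweights the elements of $G$, possibly by exponentially large factors. The next theorem shows that the consequence of (3.1) that we need survives such reweighting with no loss. Entrywise products of matrices are denoted by $\circ$.

*Theorem 2:* Let $w$ satisfy (3.1). Let $C$ be a positive semidefinite matrix with positive diagonal, indexed by $S\subseteq G$, and let $T=C\circ[w]$ on $S$. Suppose that $\|T\|=1$ and that $Tf=f$ for a unit vector $f$. Let $\omega$ be the reduced state on $\mathbb C^S$ of the vector $\sum_g f(g)\,|g\rangle\otimes\psi_g$. Then $T$ is positive definite and

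$$-\operatorname{tr}(\omega\ln T)\le\kappa. \tag{3.2}$$

*Proof:* Positive definiteness follows from $[w]\ge(\min w)\mathrm{Id}$ and the Schur product theorem. Put

$$\mathcal U=\sum_g|g\rangle\langle g|\otimes U_g,\qquad A=[w]\otimes\mathrm{Id},\qquad B=\mathcal U^*A\,\mathcal U.$$

Let $R_x$ be the permutation matrix with ones in the positions $(g,gx)$, and put $c(x)=[w](e,x)$. Then

$$[w]=\sum_xc(x)R_x,\qquad B=\sum_xc(x)R_x\otimes U_x.$$

Since $c$ is a class function, $[w]$ commutes with every $R_x$. Therefore $A$ commutes with $B$.

For an operator $X$ on the tensor product, let $X_\psi$ be the $G\times G$ matrix obtained by taking its expectation in $\psi_e$ on the second factor. By (2.4), $(\ln B)_\psi=[K\ln w]$. Thus (3.1) gives the operator inequality

$$\big(A(\ln B-\ln A)\big)_\psi=[\,w\,(K\ln w-\ln w)\,]\ge-\kappa[w]. \tag{3.3}$$

Let $\mathcal E$ restrict a block matrix to $S\times S$ and multiply its $(g,h)$ block by $C(g,h)$. This map is completely positive. Put

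$$A'=\mathcal E(A)=T\otimes\mathrm{Id},\qquad B'=\mathcal E(B)=\mathcal U^*A'\mathcal U,\qquad \xi=f\otimes\psi_e,$$

where $\mathcal U$ is now restricted to $S$. Then $A'\le\mathrm{Id}$, $A'\xi=\xi$, and $\langle\xi,(\ln B')\xi\rangle=\operatorname{tr}(\omega\ln T)$.

The parallel sum $X:Y=(X^{-1}+Y^{-1})^{-1}$ of positive definite operators [1] satisfies

$$\langle z,(X:Y)z\rangle=\min_{x+y=z}\big(\langle x,Xx\rangle+\langle y,Yy\rangle\big).$$

This formula shows that the parallel sum is monotone in each argument. Applied to each term of a Kraus decomposition, it also gives $\mathcal E(X:Y)\le\mathcal E(X):\mathcal E(Y)$, an inequality of Ando [2]. Consequently, for $a>0$,

$$(a\,\mathrm{Id}):B'\ \ge\ (aA'):B'\ \ge\ \mathcal E\big((aA):B\big). \tag{3.4}$$

For scalars $x,y>0$ one has

$$\int_0^\infty\Big((ax):y-\frac{a}{a+1}\,x\Big)\frac{da}{a^2}=x\ln\frac yx. \tag{3.5}$$

Take the expectation of (3.4) in $\xi$ and subtract $a/(a+1)$, noting that $\langle\xi,\mathcal E(A)\xi\rangle=1$. Then integrate against $da/a^2$. Since $A$ and $B$ commute, (3.5) applies to both ends. With (3.3) we obtain

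$$\langle\xi,(\ln B')\xi\rangle\ge\big\langle\xi,\mathcal E\big(A(\ln B-\ln A)\big)\xi\big\rangle\ge-\kappa\langle f,Tf\rangle=-\kappa.\qquad\square$$

We now choose $C$ so that $T$ has few large eigenvalues. Inequality (3.2) will then bound the entropy of $\omega$, which is a Jensen–Shannon divergence.

*Theorem 3:* Let $w$ satisfy (3.1), with $\sum\sigma w=1$ and $d=\ln\sum\sigma w^2>0$. Let $J$ be a positive integer with $2^{-J}\ln M\le d/2$. Then there are a prior $\pi$ and a number $\lambda\in(0,1/2]$ such that

$$H(\pi)\ge\frac d4,\qquad \lambda H(\pi)\ge\frac d{4J}, \tag{3.6}$$

and, for every positive even integer $k$,

$$JS_\pi\le k\kappa+\exp(-\lambda k)\,H(\pi). \tag{3.7}$$

*Proof:* Define $P(g,h)=\exp(-d)\,|[w](g,h)|^2$. This matrix is symmetric and positive semidefinite. Its rows sum to $\exp(-d)[w^2](g,g)=1$. Its entries are at most $\exp(-d)$, because $[w]$ is positive definite with unit diagonal.

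For $0<\lambda\le1$, let

$$N(\lambda)=\max_\pi\sum_{g,h}P(g,h)(\pi_g\pi_h)^{(1+\lambda)/2}, \tag{3.8}$$

where $\pi$ ranges over all priors, and let $\pi^\lambda$ be a maximizer. The bound on the entries gives $N(1)\le\exp(-d)$, and the uniform prior gives $N(\lambda)\ge M^{-\lambda}$.

Fix $\lambda\le1/2$ and write $\pi=\pi^\lambda$. On the support $S$ of $\pi$, the Lagrange condition for (3.8) says that

$$Q(g,h)=P(g,h)(\pi_g\pi_h)^{(1+\lambda)/2}/N(\lambda)$$

is a joint distribution with both marginals equal to $\pi$. Use the same prior in $N(2\lambda)$ and apply Jensen's inequality:

$$\frac{N(2\lambda)}{N(\lambda)}\ge\sum_{g,h}Q(g,h)(\pi_g\pi_h)^{\lambda/2}\ge\exp(-\lambda H(\pi)).$$

Summing the logarithms over $\lambda=2^{-1},\dots,2^{-J}$ yields

$$\sum_\lambda\lambda H(\pi^\lambda)\ge\ln N(2^{-J})-\ln N(1)\ge d/2.$$

The terms with $H(\pi^\lambda)<d/4$ contribute less than $d/4$ in total. One of the remaining terms therefore satisfies (3.6). We keep this $\lambda$ and its prior $\pi$.

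On $S$ define

$$T(g,h)=\frac{Q(g,h)}{\sqrt{\pi_g\pi_h}}.$$

Then $T=C\circ[w]$, where

$$C(g,h)=\exp(-d)\,\overline{[w](g,h)}\,(\pi_g\pi_h)^{\lambda/2}/N(\lambda)$$

is positive semidefinite with positive diagonal. The matrix $T$ is similar to the stochastic matrix $Q(g,h)/\pi_g$. Hence $\|T\|=1$, and $T$ fixes $f=\sqrt\pi$. Theorem 2 applies.

The resulting state $\omega$ has diagonal $\pi$. It has entropy $JS_\pi$, because the other marginal of the same pure state is $\sum_g\pi_g\psi_g\psi_g^*$.

Put $p=2/(1+\lambda)$. If $v\ge0$ and $\sum_g\pi_gv_g^p=1$, then $(\pi_gv_g^p)$ is a competitor in (3.8). By homogeneity,

$$\sum_{g,h}Q(g,h)v_gv_h\le\|v\|_{L^p(\pi)}^2\qquad\text{for all }v\ge0. \tag{3.9}$$

Theorem 6 in the Appendix turns (3.9) into the bound $T^k(g,g)\le\pi_g^{1-\delta}$, where $\delta=\exp(-\lambda k)$. Let $\Pi=\operatorname{diag}(\pi)$. The Gibbs variational principle and the Golden–Thompson inequality give

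$$H(\omega)+\operatorname{tr}\omega(k\ln T+\delta\ln\Pi)\le\ln\operatorname{tr}\exp(k\ln T+\delta\ln\Pi)\le\ln\operatorname{tr}(T^k\Pi^\delta)\le0.$$

Since $\operatorname{tr}(\omega\ln\Pi)=-H(\pi)$, inequality (3.7) follows from (3.2). $\square$

## IV. Bounds for the Equivocation

Lin's error bounds are expressed through $H(\pi)-JS_\pi$. To describe many copies through the divergence of one, define

$$\Phi(z)=\max_\pi\big(H(\pi)-z\,JS_\pi\big),\qquad z\ge1. \tag{4.1}$$

This quantity bounds the equivocation from both sides.

*Theorem 4:* For every central family and every $n\ge1$, $E_n\ge\Phi(n)$. Conversely, let $z\ge1$ and $0<\eta\le(\ln M)/64$, and suppose that $\Phi(z)\le\eta$. Put $J=\lceil\log_2((\ln M)/(4\eta))\rceil$. Then

$$E_n\le64\eta\qquad\text{whenever}\qquad n>32\,J^2z\ln(4z). \tag{4.2}$$

*Proof:* The quantity $H(\pi)-JS^{(n)}_\pi$ is a conditional entropy, so it is concave in $\pi$. It is also invariant under left translation of $\pi$. It is therefore largest at the uniform prior. Since $JS^{(n)}_\pi\le nJS_\pi$, the first assertion follows.

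For the converse, suppose that $E_n>64\eta$ for some $n\geq1$. We will show that $n\le32J^2z\ln(4z)$.

We pass to the central family $\psi_{g_1}\otimes\dots\otimes\psi_{g_m}$ on $G^m$. Its Plancherel distribution, kernel, and $j$-step distributions are $\tilde\sigma=\sigma^{\otimes m}$, $\tilde K=K^{\otimes m}$, and $\tilde\mu_j=\mu_j^{\otimes m}$. By (2.8) and the chain rule, every prior on $G^m$ satisfies

$$z\,JS_\pi\ge H(\pi)-m\eta. \tag{4.3}$$

Put $b=64m\eta$ and

$$Z=\bigcup_{0\le j<n}\{\alpha:\ \tilde\mu_j(\alpha)\ge n\exp(b)\,\tilde\sigma(\alpha)\}.$$

Then $\tilde\sigma(Z)\le\exp(-b)$. By (2.5), $I(\mu_j,\sigma)>64\eta$ for all $j<n$. The law of large numbers therefore allows us to fix $m$ so large that $b\ge6$ and $\tilde\mu_j(Z)\ge7/8$ for all $j<n$. The choice of $J$ gives

$$2^{-J}m\ln M\le b/16. \tag{4.4}$$

Consider the expected number of visits to $Z$,

$$\Gamma=\sum_{j=0}^{n-1}\tilde K^j1_Z.$$

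It satisfies

$$0\le\Gamma\le n,\qquad \Gamma(\mathbf 1)\ge\tfrac78n,\qquad \sum\tilde\sigma\,\Gamma\le n\exp(-b),\qquad \Gamma-\tilde K\Gamma\le1. \tag{4.5}$$

Let $\Lambda(s)=\ln\sum\tilde\sigma\exp(s\Gamma)$ and $s_i=2^ib/n$. By convexity, $\exp(s_0\Gamma)\le1+\exp(b)\Gamma/n$. Hence

$$\Lambda(s_0)/s_0\le(n\ln2)/b\le n/8.$$

Keeping only the trivial representation, which has mass $M^{-m}$, and using (4.4), we also have

$$\Lambda(s_J)/s_J\ge\tfrac78n-(m\ln M)/s_J\ge\tfrac34n.$$

Put $d_i=\Lambda(2s_i)-2\Lambda(s_i)$. The sum below telescopes, and so

$$\sum_{i=0}^{J-1}\frac{d_i}{2s_i}=\frac{\Lambda(s_J)}{s_J}-\frac{\Lambda(s_0)}{s_0}\ge\tfrac58n.$$

The terms with $d_i<b/8$ contribute at most $b/(8s_0)=n/8$. Hence, for some $i$, the numbers $d=d_i$ and $\kappa=s_i$ satisfy

$$d\ge b/8,\qquad d\ge\kappa n/J. \tag{4.6}$$

Let $w=\exp(\kappa\Gamma-\Lambda(\kappa))$. It satisfies (3.1) by (4.5). Moreover, $\sum\tilde\sigma w=1$ and $\ln\sum\tilde\sigma w^2=d$. By (4.4) and (4.6), Theorem 3 applies on $G^m$ with the same $J$.

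The prior it provides has $H(\pi)\ge b/32=2m\eta$. Thus (4.3) gives $JS_\pi\ge H(\pi)/(2z)$. Let $k$ be the least positive even integer with $\exp(-\lambda k)\le1/(4z)$. Since $\lambda\le1/2$, we have $k\le2\ln(4z)/\lambda$. Inequality (3.7) now gives $H(\pi)\le4zk\kappa$. Combining this with (3.6) and (4.6), we obtain

$$\frac{\kappa n}{4J^2}\le\frac d{4J}\le\lambda H(\pi)\le8\kappa z\ln(4z).$$

This is the required bound on $n$. $\square$

## V. Bounds for the Sample Complexity and the Mixing Time

We can now state the main result.

*Theorem 5:* There is an absolute constant $C_0$ such that every central family of $M\ge2$ distinct pure states satisfies

$$\tfrac25F\ \le\ n^*\ \le\ \tau\ \le\ C_0\,F\ln(2F)\,(\ln\ln16M)^2. \tag{5.1}$$

*Proof:* By Theorem 1, only the last inequality remains. Theorem 7 in the Appendix gives $\Phi(2F)\le1/2$. If $\ln M\ge32$, apply Theorem 4 with $z=2F$ and $\eta=1/2$. It gives an integer

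$$t=O\big(F\ln(2F)(\ln\ln16M)^2\big)$$

with $I(\mu_t,\sigma)\le32$. If $\ln M<32$, we may take $t=0$.

Put $\ell=\ln(\mu_t/\sigma)$. Its negative part has $\mu_t$-mean at most $1$, so its positive part has mean at most $33$. Let $\nu$ be the restriction of $\mu_t$ to $\{\ell\le1320\}$, with total mass $|\nu|$. Markov's inequality gives $|\nu|\ge39/40$. Also, $\sum\nu^2/\sigma\le\exp(1320)$.

For a signed measure $\theta$ on $\hat G$, put $\hat\theta=\sum_\alpha\theta(\alpha)\varphi_\alpha$. Orthogonality of characters gives $\sum_g|\hat\theta(g)|^2=\sum\theta^2/\sigma$. The transform of $\nu K^r-|\nu|\sigma$ vanishes at $e$ and equals $\gamma^r\hat\nu$ elsewhere. The Cauchy inequality therefore gives

$$\sum_\alpha\big|(\nu K^r)(\alpha)-|\nu|\sigma(\alpha)\big|\le\gamma_*^r\exp(660).$$

It follows that

$$V(\mu_{t+r},\sigma)\le\tfrac1{20}+\gamma_*^r\exp(660).$$

The right side is at most $1/10$ for some $r=O(1/(1-\gamma_*))$. By (2.6), this is $O(F\ln(2F))$. $\square$

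Neither logarithmic factor can be omitted from (5.1). For $G=\mathbb Z_2$ and overlap $1-2y$, with $y\to0$, the number of copies is of order $1/y$, while $F=(\ln2)/H(y,1-y)$. In this case $n^*/F$ is of order $\ln F$.

For the other factor, take $G=\mathbb Z_2^m$ and

$$\psi_g=\bigotimes_{i=1}^m\Big(\tfrac{\sqrt3}2|0\rangle+\tfrac{(-1)^{g_i}}2|1\rangle\Big).$$

An unambiguous measurement of one qubit reveals its bit with probability $1/2$. Holevo's bound and (2.8) then give $JS_\pi\ge H(\pi)/2$, so $F\le2$. The square-root measurement is optimal for abelian orbits [13]. By the formula on the left of (2.7), its success probability with $n$ copies is

$$\Big(\frac{1+\sqrt{1-4^{-n}}}2\Big)^m\le\exp(-m4^{-n-1}).$$

Hence $n^*\ge\frac12\log_2m$, and $n^*/F$ is at least of order $\ln\ln M$.

Theorem 5 also has a consequence whose statement involves no quantum states.

*Corollary:* Let $\mu$ be the step distribution of an irreducible aperiodic random walk on an abelian group $X$ of order $M\ge2$. For a character $g$ of $X$, put $\hat\mu(g)=\sum_x\mu(x)g(x)$. Define

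$$F=\max_S\frac{\ln|S|}{H\big((\hat\mu(\bar gh)/|S|)_{g,h\in S}\big)},$$

where $S$ ranges over all sets of at least two characters. Then the least $n$ for which $\mu^{*n}$ is within variational distance $1/10$ of the uniform distribution lies between $2F/5$ and $C_0F\ln(2F)(\ln\ln16M)^2$.

*Proof:* Let $G$ be the character group, and put $\psi_g=\sum_x\sqrt{\mu(x)}\,g(x)|x\rangle$. Then $\gamma=\hat\mu$, and $\gamma_*<1$ by irreducibility and aperiodicity. Moreover, $\hat G=X$, $\sigma$ is uniform, and $\mu_n=\mu^{*n}$. Apply Theorem 5. $\square$

The walk is not required to be symmetric or lazy. For a nonabelian $G$, take $\gamma$ to be the normalized character of a representation in which only the identity acts as a scalar. Then (5.1) bounds the mixing time, from the trivial representation, of the corresponding tensor product chain [5].

## VI. Conclusion

For central families of pure states, the one-copy Jensen–Shannon divergences of subfamilies determine the sample complexity within a factor $O(\ln(2F)(\ln\ln16M)^2)$. Whenever such a family is hard to identify, the Holevo–Fano argument applied to a suitable subfamily proves nearly that much hardness. The same quantity determines, within the same factor, the mixing time of any irreducible aperiodic random walk on a finite abelian group.

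Two questions remain. First, our examples force the factors $\ln F$ and $\ln\ln M$ separately, so the exact gap is not known. Second, the proof of Theorem 2 uses the commutation of $A$ and $B$, which we obtain from conjugation invariance. We do not know whether (5.1) holds for arbitrary families of quantum states.

## Appendix

The first result is the usual iteration of a hypercontractive estimate; compare [11].

*Theorem 6:* Let $Q$ be a symmetric, positive semidefinite joint distribution with strictly positive marginal $\pi$. Suppose that (3.9) holds with $p=2/(1+\lambda)$ and $0<\lambda<1$. Then the matrix $T(g,h)=Q(g,h)/\sqrt{\pi_g\pi_h}$ satisfies, for every positive even $k$,

$$T^k(g,g)\le\pi_g^{\,1-\exp(-\lambda k)}. \tag{A.1}$$

*Proof:* All norms are taken with respect to $\pi$. The Markov operator $(Yv)_g=\sum_hQ(g,h)v_h/\pi_g$ is self-adjoint and positive semidefinite on $L^2$. The Cauchy inequality for the form $Q$, together with (3.9), gives

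$$|\langle v',Yv\rangle|\le\langle|v'|,Y|v|\rangle\le\|v'\|_p\|v\|_p.$$

Thus $Y$ is a contraction from $L^{2/(1+\lambda)}$ to $L^{2/(1-\lambda)}$. It is also a contraction on $L^1$.

Put $\rho=(1+\lambda)/(1-\lambda)$. By the Riesz–Thorin theorem, $Y$ is a contraction from $L^{1/(1-u)}$ to $L^{1/(1-\rho u)}$ for $0\le u\le(1-\lambda)/2$. Write $k=2j$ and $u=\rho^{-j}/2$. Since $1/(2\rho)\le(1-\lambda)/2$, we may apply this $j$ times. Hence $Y^j$ is a contraction from $L^{1/(1-u)}$ to $L^2$, and

$$T^{2j}(g,g)=\frac{\|Y^j1_{\{g\}}\|_2^2}{\pi_g}\le\pi_g^{1-2u}.$$

Finally, $\rho\ge\exp(2\lambda)$, so $2u\le\exp(-\lambda k)$. $\square$

*Theorem 7:* With $F$ defined by (2.2), every prior satisfies

$$H(\pi)\le2F\,JS_\pi+\tfrac12. \tag{A.2}$$

*Proof:* Order the weights so that $\pi_1\ge\dots\ge\pi_M$, and put $\pi_{M+1}=0$. Then $\pi$ is the mixture, with weights $q_i=i(\pi_i-\pi_{i+1})$, of the uniform priors on the first $i$ elements. By concavity of the entropy and summation by parts,

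$$F\,JS_\pi\ge\sum_iq_i\ln i=\sum_i\pi_i\big(i\ln i-(i-1)\ln(i-1)\big)\ge\sum_i\pi_i\ln i.$$

Comparing $\pi$ with the distribution proportional to $i^{-2}$ gives

$$H(\pi)\le2\sum_i\pi_i\ln i+\ln\sum_{i\ge1}i^{-2}.$$

The last term is less than $1/2$, and (A.2) follows. $\square$
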